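# Tight Limits for Differentiating Quadratic Programs Through One Positive Definite System

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalty layers such as dXPP differentiate a quadratic program (QP) by solving one symmetric positive definite (SPD) system instead of the Karush–Kuhn–Tucker (KKT) system. We determine how far this approach can be improved. We work in the worst case over constraint matrices with at most three nonzeros per row and column and condition number at most $\chi$, for large $\chi$. We allow any penalty, any number of auxiliary variables, and a sparse change of variables.

If the entries of the SPD matrix undergo worst-case relative perturbations of size $u$, with $\chi\sqrt u\le1/8$, the least possible Jacobian error is $\Theta(\chi\sqrt u)$, even for dense matrices. A tuned dXPP attains this order, while the KKT system has error $O(\chi u)$. With $d$ nonzeros per row, where $7\le d\le2^{\chi/108}$, the least condition number at error $\varepsilon\le1/8$ is $\Theta(\chi^2/(\varepsilon\log^2d))$, even with an explicit preconditioner of the same sparsity. We also obtain tight bounds for dual SPD systems.

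The hard instance is the butterfly network of the fast Walsh–Hadamard transform, and its size is exponential in $\chi$. For unpreconditioned systems in the original variables, polynomial size suffices when $u\le\chi^{-5}$ and $\varepsilon\le1/\chi$, respectively.

## 1 Introduction

Training a model that contains an optimization layer requires the derivative of the layer's solution. For QPs, the usual route is the indefinite KKT system (Amos & Kolter, 2017; Magoon et al., 2025). Linghu, Liu & Deng (2026) proposed dXPP, which uses the SPD Hessian of a smoothed penalty instead. They prove that its bias vanishes with the smoothing parameter $\delta$, and they describe the system as sparsity-friendly and typically better conditioned than the KKT system. In their experiments, however, the error stops improving near $10^{-7}$ and grows when $\delta$ is reduced further. We ask whether a better penalty, or a different unconstrained reformulation, could remove this floor or improve the conditioning.

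We study the QP

$$
z^\star(q)=\arg\min_{z\in\mathbb R^n}\ \tfrac12\|z\|^2+q^\top z\quad\text{s.t.}\quad Bz=0. \tag{1}
$$

Its Jacobian is $-J$, where $J$ is the orthogonal projector onto $\ker B$. A lower bound for (1) constrains any method intended for general QPs. On (1), dXPP approximates $J$ by the inverse of $I+B^\top WB/\delta$, with $W$ diagonal.

The defects of this particular matrix can be read from its eigenvalues. The difficulty is to rule out every other matrix, including those whose size and sparsity pattern are unrelated to $B$. Such matrices can help: for ordinary chain constraints, an expander Laplacian removes all dependence on the condition number of $B$ (Remark 3.3).

The table gives the worst-case answer over the class $\mathcal B(\chi)$ of Section 3.1. It holds for $\chi\ge400$, $7\le d\le2^{\chi/108}$, $\varepsilon\le1/8$ and $\chi\sqrt u\le1/8$, with $d$-sparse changes of variables.

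| Backward pass | Least condition number at error $\varepsilon$ and sparsity $d$ | Least error under entrywise perturbations of size $u$ |
|---|---|---|
| Primal SPD (includes dXPP) | $\Theta\big(\chi^2/(\varepsilon\log^2d)\big)$ | $\Theta(\chi\sqrt u)$ |
| Dual SPD | $\Theta(\chi^2/\log^2d)$ | $\Theta(\chi^2u)$ |
| Scaled KKT (upper bounds) | $O(\chi)$ | $O(\chi u)$ |

Our contributions are the following.

1. We prove the two rounding lower bounds for SPD matrices of any dimension and density. Among primal schemes, a tuned dXPP is therefore optimal up to a constant factor.
2. We prove the two conditioning lower bounds for arbitrary sparsity patterns and explicit sparse preconditioners. The bound $O(\chi^2/\varepsilon)$ of dXPP can be improved by a factor of order $\log^2d$ and no more.
3. These bounds use one explicit instance of size $2^{O(\chi)}$. For unpreconditioned $n\times n$ primal systems with no change of variables, we prove both bounds on instances of size $O(d\chi^5\log(d\chi))$, provided $\varepsilon\le1/\chi$ and $u\le\chi^{-5}$, respectively.

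## 2 Related Work

**Differentiable Optimization.** Linghu et al. (2026) bound the bias of dXPP by $O(\delta)$ in exact arithmetic. Chen et al. (2026) prove a similar bound for augmented Lagrangian layers and observe that larger penalties may worsen conditioning. Arrizabalaga et al. (2026) reformulate a differentiable interior-point method for single precision. These works analyze specific methods. We know of no earlier lower bound covering all SPD reformulations.

**Penalty Methods and Preconditioning.** For the standard quadratic penalty, the balance between bias and rounding is classical and gives a square-root rule for the weight (Felippa, 1977). Van Loan (1985) improves the accuracy of weighting by repeated corrections, and Layton & Xu (2023) study the conditioning of penalized Stokes systems. Our upper bounds use standard tools: polynomial preconditioning (Johnson et al., 1983) and scaling of the augmented system (Björck, 1967). Replacing an inverse by a sparse polynomial is the idea behind the decay bounds of Demko et al. (1984). Dereziński et al. (2026) prove lower bounds for linear systems accessed through matrix–vector products. In our model, the designer knows $B$ and has unlimited time to build the system.

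**Clock Hamiltonians.** The feasible set of our instance is the space of history states of a Feynman–Kitaev clock (Kitaev et al., 2002). Our test vectors are its Fourier modes, used as in the twist argument of Lieb et al. (1961). The closest lower-bound results concern the spectral gap of such clocks. Ganti & Somma (2013) show that the inverse-square gap of frustration-free constructions essentially cannot be improved, assuming the Hamiltonian can be simulated with few oracle calls. Bausch & Crosson (2018), Crosson & Bowen (2017) and González-Guillén & Cubitt (2018) prove limitations under assumptions of locality in time or in qudits. Those works treat a ground state, whereas we must reproduce the whole history space. In exchange, we need no oracle or locality assumption, and we obtain the sharp dependence on sparsity, accuracy and rounding.

## 3 Method

We first define the model and record what it can achieve. We then construct the hard instances and state the lower bounds.

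Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $|Y|$ is the entrywise absolute value, and $\|Y\|_{\rm sum}=\sum_{i,l}|Y_{il}|$. A matrix is *$d$-sparse* if each row and column has at most $d$ nonzeros. We write $\log$ for $\log_2$, and $c$ for positive absolute constants.

### 3.1 Differentiating Through One SPD System

Let $\mathcal B(\chi)$ be the set of 3-sparse real matrices $B$ with full row rank, nontrivial kernel, and $\sigma_{\max}(B)\le\chi\,\sigma_{\min}(B)$.

A *scheme* consists of an SPD matrix $H\in\mathbb R^{m\times m}$ and a matrix $R\in\mathbb R^{m\times n}$. The dimension $m$ is arbitrary, and both matrices may depend on the problem in any way. Set

$$
X=R^\top H^{-1}R .
$$

A *primal* scheme outputs $X$, and a *dual* scheme outputs $I-X$. The *error* is the spectral-norm distance from the output to $J$. Either output can be applied to an upstream gradient with one solve in $H$.

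Primal schemes describe unconstrained reformulations. If $z=R^\top\xi$ and $\xi$ minimizes $\Psi(\xi)+q^\top R^\top\xi$, with $H=\nabla^2\Psi\succ0$ at the minimizer, then $\partial_qz=-X$. The backward pass of dXPP is a primal scheme with $R=I$. The normal equations, $H=BB^\top$ and $R=B$, form a dual scheme.

For an SPD preconditioner $M$, let $\kappa(MH)$ be the ratio of the extreme eigenvalues of $MH$. To model rounding with unit roundoff $u$, define

$$
\operatorname{err}_u(H,R)=\sup\big\{\text{error of }(H+\Delta,R):\ \Delta=\Delta^\top,\ |\Delta|\le u|H|\big\}.
$$

The value is $+\infty$ if some $H+\Delta$ is singular. This charges only for uncertainty in the stored entries of $H$. All later arithmetic is exact.

The following upper bounds are proved in Appendix A.

**Proposition 3.1.** *Let $B\in\mathcal B(\chi)$ be scaled so that $\sigma_{\min}(B)=1$. Let $d\ge7$, $\varepsilon>0$, $0<\chi\sqrt u\le1/8$, and $\rho=1+\chi^2/\lfloor\log_7d\rfloor^2$.*

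1. *Some primal scheme with $R=I$ and $d$-sparse $H$ has error at most $\varepsilon$ and $\kappa(H)\le1+\rho/\varepsilon$.*
2. *The penalty matrix $H=I+B^\top B/(\chi\sqrt u)$ has $\operatorname{err}_u(H,I)\le9\chi\sqrt u$.*
3. *The normal equations have error zero and $\operatorname{err}_u\le4\chi^2u$. They admit a $d$-sparse preconditioner with $\kappa(MH)\le\rho$.*
4. *The KKT matrix $K=\begin{bmatrix}I&B^\top\\B&0\end{bmatrix}$ has condition number at most $4\chi$. If $|\Delta|\le u|K|$, the leading block of $(K+\Delta)^{-1}$ is within $14\chi u$ of $J$.*

The matrix in part 2 is that of dXPP for a suitable $\delta$, whenever the multiplier vector is nonzero.

### 3.2 Butterfly Constraints and Their Symbol

Fix $\chi\ge2$, and let $T=\lceil\chi\rceil$, $N=2^\ell$ with $\ell\ge1$, and $n=NT$. Index $\mathbb R^N$ by $\ell$-bit strings. Let $F_b$ apply the matrix $\frac1{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix}$ to bit $b\in\{0,\dots,\ell-1\}$. Given diagonal sign matrices $S_t$, put $U_t=F_{t\bmod\ell}\,S_t$.

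The variables are $z_0,\dots,z_{T-1}\in\mathbb R^N$, and $Bz=0$ stands for

$$
z_{t+1}-U_tz_t=0,\qquad t=0,\dots,T-2. \tag{2}
$$

The matrix $B$ is 3-sparse. Let $\Phi_0=I$ and $\Phi_{t+1}=U_t\Phi_t$. The orthogonal substitution $z_t=\Phi_tx_t$ turns (2) into $x_{t+1}=x_t$. Hence the singular values of $B$ are $2\sin(\pi k/(2T))$ for $1\le k<T$. Their ratio is $\cot(\pi/(2T))\le2T/\pi\le\chi$, so $B\in\mathcal B(\chi)$.

Call the instance *$\mu$-spread* if, for all $s,t$, every entry of $\Phi_t\Phi_s^\top$ has modulus at most $2^{-|t-s|/2}+\mu$. The next result is proved in Appendix B.

**Proposition 3.2.** *The instance with $\ell=T-1$ and all $S_t=I$ is $0$-spread. For every $\ell$, some choice of signs is $\mu$-spread with $\mu=\sqrt{6\ln(NT)/N}$.*

We call the first instance $B_\chi$. Its feasible points record the successive stages of a fast Walsh–Hadamard transform.

**Remark 3.3.** Taking $U_t=I$ gives the same singular values but an easy problem. Let $L$ be the Laplacian of a bounded-degree expander on the $T$ stages, with spectral gap $\gamma$. Then $H=I+(L\otimes I_N)/(\gamma\varepsilon)$ is sparse, has error at most $\varepsilon$, and satisfies $\kappa(H)=O(1/\varepsilon)$. So the lower bounds cannot follow from the spectrum of $B$ alone.

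Let $Q_\omega\in\mathbb C^{n\times N}$ have blocks $T^{-1/2}e^{\mathrm i\omega t}\Phi_t$. Its columns are orthonormal. Split a real symmetric $n\times n$ matrix $Y$ into $N\times N$ blocks $Y_{ts}$, and define its *symbol*

$$
f_Y(\omega)=\frac1N\operatorname{tr}(Q_\omega^*YQ_\omega)=\sum_{|h|<T}y_he^{\mathrm ih\omega},
\qquad
y_h=\frac1n\sum_{s-t=h}\langle Y_{ts},\Phi_t\Phi_s^\top\rangle_F. \tag{3}
$$

The symbol is real, even, and monotone in the semidefinite order. Its mean is $y_0=\operatorname{tr}Y/n$, and

$$
|f_Y|\le\min\{\|Y\|,\ \|Y\|_{\rm sum}/n\}.
$$

Let $\omega_k=2\pi k/T$. The columns of $Q_0$ span $\ker B$, and those of $Q_{\omega_k}$ are orthogonal to $\ker B$ for $1\le k<T$. Therefore

$$
f_J(0)=1,\qquad f_J(\omega_k)=0\quad(1\le k<T). \tag{4}
$$

The symbol of $J$ thus changes by $1$ over a distance $2\pi/T$. A matrix whose entries have small total mass cannot imitate this, wherever those entries are placed, because (3) damps the entries that join distant stages. The proof is in Appendix C.

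**Proposition 3.4.** *Suppose the instance is $\mu$-spread, $a\ge3$, and $\mu2^a\le T^{-2}$. If $|f_Y|\le L$ everywhere and $\|Y\|_{\rm sum}\le2^anL$, then for all $\omega$ and all $|\eta|\le2\pi/T$,*

$$
|f_Y(\omega+\eta)+f_Y(\omega-\eta)-2f_Y(\omega)|\le640\,a^2L/T^2 .
$$

To treat both kinds of scheme together, set

$$
(\omega^\circ,\beta)=(0,\,2\varepsilon)\ \text{ in the primal case},\qquad
(\omega^\circ,\beta)=(\omega_1,\,13/32)\ \text{ in the dual case}.
$$

The following consequence is proved in Appendix D.

**Proposition 3.5.** *Let $\chi\ge108$, and consider a scheme for $B_\chi$ with error at most $\varepsilon\le1/8$. Then $f_X(\omega^\circ)\ge7/8$. However, $f_G(\omega^\circ)\le\beta$ for every $G$ satisfying*

$$
0\preceq G\preceq X,\qquad \|G\|_{\rm sum}\le2^{T/36}\operatorname{tr}G. \tag{5}
$$

### 3.3 Lower Bounds

The first two theorems are proved by constructing a matrix $G$ that satisfies (5). If the scheme were too well conditioned, or too insensitive to rounding, then $f_G(\omega^\circ)$ would exceed $\beta$. The proofs are in Appendices E and F.

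**Theorem 3.6 (Conditioning).** *Let $\chi\ge400$, $7\le d\le2^{\chi/108}$ and $0<\varepsilon\le1/8$. Consider a scheme for $B_\chi$, of any dimension, with $d$-sparse $H$ and $R$ and error at most $\varepsilon$. For every $d$-sparse SPD matrix $M$,*

$$
\kappa(MH)\ge\frac{c\,\chi^2}{\varepsilon\log^2d}\quad\text{(primal)},\qquad
\kappa(MH)\ge\frac{c\,\chi^2}{\log^2d}\quad\text{(dual)}.
$$

**Theorem 3.7 (Rounding).** *Let $\chi\ge400$ and $u>0$. Consider a scheme for $B_\chi$ in which each row of $R$ has at most $2^{\chi/108}$ nonzeros. The SPD matrix $H$ may have any dimension and may be dense. Then*

$$
\operatorname{err}_u(H,R)\ge\min\{\tfrac18,\ c\chi\sqrt u\}\quad\text{(primal)},\qquad
\operatorname{err}_u(H,R)\ge\min\{\tfrac18,\ c\chi^2u\}\quad\text{(dual)}.
$$

Together with Proposition 3.1, these theorems establish the table in Section 1. Some restriction on $R$ is necessary, since $R=Q_0^\top$ and $H=I$ give $J$ exactly.

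For the form of system that dXPP uses, much smaller instances suffice at high accuracy. The proof is in Appendix G.

**Theorem 3.8 (Polynomial size).** *Let $\chi\ge8$ and $d\ge2$. There is $B\in\mathcal B(\chi)$ with $n=O(d\chi^5\log(d\chi))$ such that every primal scheme $(H,I)$ satisfies the following.*

1. *If $H$ has at most $dn$ nonzeros in total and error at most $\varepsilon\le1/\chi$, then $\kappa(H)\ge c\chi^2/(\varepsilon\log^2d)$.*
2. *If $0<u\le\chi^{-5}$, then $\operatorname{err}_u(H,I)\ge c\chi\sqrt u$, whatever the density of $H$.*

### 3.4 Computational Consequences

**Accuracy floor.** In the range of the table, the best primal error is, up to constants, the square root of the best dual error. The loss of half the digits is therefore shared by all primal schemes with sparse $R$, whatever smoothing or weights they use. In double precision $\sqrt u\approx10^{-8}$. This is consistent with the best errors of $1$–$3\times10^{-7}$ in Table 2 of Linghu et al. (2026), although our worst-case theorems do not apply to those particular instances.

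**Comparison with the KKT system.** On $B_\chi$, for fixed $d$ and large $\chi$, every $d$-sparse SPD scheme with error at most $1/8$ has condition number $\Omega(\chi^2)$. The scaled KKT matrix is 4-sparse, exact, and has condition number $O(\chi)$.

**Inequality constraints.** Replace $Bz=0$ by $Bz\le0$ and take $q=-B^\top\mathbf 1$. All constraints are then active with multiplier $1$, and the Jacobian is again $-J$. The lower bounds therefore also hold for inequality-constrained QPs satisfying LICQ and strict complementarity, the assumptions of the dXPP convergence theorem.

**Scope.** The model excludes correction steps that use several solves, orthogonal factorizations that never form $H$, and implicit preconditioners such as multigrid. The rounding bounds concern the worst admissible perturbation, and a particular floating-point run may do better. The conditioning bounds do not by themselves bound iteration counts. We have not optimized the constants.

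## 4 Conclusion

We determined the worst-case conditioning and rounding error of differentiating a sparse QP through one SPD system, in the parameter ranges stated above. Among primal schemes, a tuned dXPP has optimal rounding error up to a constant, and extra nonzeros improve its conditioning only by a squared logarithm. Higher worst-case accuracy requires a dual or indefinite system, or a method outside our model. It remains open whether the bounds with auxiliary variables hold on instances of size polynomial in $\chi$.

## A Proof of Proposition 3.1

Let $\mathsf C_j$ denote the Chebyshev polynomial of the first kind of degree $j$. We use the following standard fact here and in Appendices E and F.

**Lemma A.1.** *For $0<\alpha\le\alpha'$ and an integer $j\ge1$, there is a polynomial $p$ of degree less than $j$ such that*

$$
\Big(1+\frac{\alpha'/\alpha-1}{j^2}\Big)^{-1}\le\lambda p(\lambda)\le1\qquad(\alpha\le\lambda\le\alpha').
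$$

*Proof.* If $\alpha=\alpha'$, take $p=1/\alpha$. Otherwise let $r(\lambda)=\mathsf C_j\big(\frac{\alpha'+\alpha-2\lambda}{\alpha'-\alpha}\big)$ and $\tau=r(0)$, and define $p$ by

$$
\lambda p(\lambda)=\frac{\tau-r(\lambda)}{\tau+1}.
$$

On $[\alpha,\alpha']$ this lies between $(\tau-1)/(\tau+1)$ and $1$. Since $\mathsf C_j(1+x)\ge1+j^2x$ for $x\ge0$, we have $\tau-1\ge2j^2/(\alpha'/\alpha-1)$, which gives the claim. ∎

Take $p$ from Lemma A.1 for the interval $[1,\chi^2]$ and $j=\lfloor\log_7d\rfloor$. The matrices $I+|B|^\top|B|$ and $I+|B||B|^\top$ are 7-sparse. Hence polynomials of degree at most $j$ in $B^\top B$ or $BB^\top$ are $d$-sparse. Each row and column of $|B|$ sums to at most $\sqrt3\,\|B\|$, so $\||B|\|\le\sqrt3\,\chi$.

*Part 1.* Let $H=I+(\rho/\varepsilon)B^\top B\,p(B^\top B)$. It is the identity on $\ker B$. On the orthogonal complement, its eigenvalues lie in $[1+1/\varepsilon,\,1+\rho/\varepsilon]$.

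*Part 2.* We have $\|H^{-1}-J\|\le\chi\sqrt u$ and $\|\Delta\|\le u+3\chi\sqrt u\le4\chi\sqrt u\le1/2$. Since $H\succeq I$,

$$
\|(H+\Delta)^{-1}-H^{-1}\|\le2\|\Delta\|\le8\chi\sqrt u .
$$

*Part 3.* Take $M=p(BB^\top)$. For the rounding bound, note that $H=BB^\top\succeq I$, that $H^{-1/2}B$ has orthonormal rows, and that $\|\Delta\|\le3\chi^2u\le3/64$. The output changes by at most $\|\Delta\|/(1-\|\Delta\|)\le4\chi^2u$.

*Part 4.* The eigenvalues of $K$ are $1$ and $(1\pm\sqrt{1+4\sigma^2})/2$, where $\sigma\in[1,\chi]$ ranges over the singular values of $B$. Their moduli lie in $[1/2,2\chi]$. The leading block of $K^{-1}$ is $J$, and $\|\Delta\|\le3\chi u\le3/64$. The inverse changes by at most $4\|\Delta\|/(1-2\|\Delta\|)\le14\chi u$. ∎

## B Proof of Proposition 3.2

The case $s=t$ is trivial, and transposition reduces the rest to $s<t$. Then $\Phi_t\Phi_s^\top=U_{t-1}\cdots U_s$.

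If $t-s\le\ell$, the factors act on distinct bits. At most one path joins a given input index to a given output index, so each entry is $0$ or $\pm2^{-(t-s)/2}$. This proves the first claim.

For the second claim, choose all signs independently and uniformly. If $t-s>\ell$, write the product as $AS_{t-\ell}A'$, where

$$
A=U_{t-1}\cdots U_{t-\ell+1}F_{(t-\ell)\bmod\ell},\qquad A'=U_{t-\ell-1}\cdots U_s .
$$

Every entry of $A$ is $\pm N^{-1/2}$, the matrix $A'$ is orthogonal, and neither depends on $S_{t-\ell}$. Given the other signs, each entry of the product is therefore a Rademacher sum of variance $1/N$.

By Hoeffding's inequality, its modulus exceeds $\mu$ with probability at most $2e^{-N\mu^2/2}=2(NT)^{-3}$. There are fewer than $N^2T^2/2$ such entries, so a union bound completes the proof. ∎

## C Proof of Proposition 3.4

By scaling, assume $L=1$. Let $m_h=n^{-1}\sum_{s-t=h}\|Y_{ts}\|_{\rm sum}$. Then $\sum_hm_h\le2^a$, and (3) gives

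$$
|y_h|\le m_h\big(2^{-|h|/2}+\mu\big).
$$

Split $f_Y=g+g_{\rm tail}$, where $g$ contains the terms with $|h|\le2a$. We have $|g_{\rm tail}|\le2^a(2^{-a}+\mu)\le2$, and hence $|g|\le3$.

Bernstein's inequality states that differentiating a trigonometric polynomial multiplies its supremum norm by at most its degree. Thus $|g''|\le12a^2$, and the second difference of $g$ has modulus at most $12a^2\eta^2$.

The second difference of $e^{\mathrm ih\omega}$ has modulus $2-2\cos h\eta\le\min\{h^2\eta^2,4\}$. The function $x^22^{-x/2}$ decreases for $x\ge6$, and $2a\ge6$. So the tail contributes at most

$$
\sum_{|h|>2a}m_h\big(h^22^{-|h|/2}\eta^2+4\mu\big)\le4a^2\eta^2+4/T^2 .
$$

The total is at most $(64\pi^2a^2+4)/T^2\le640a^2/T^2$. ∎

## D Proof of Proposition 3.5

The matrix $X$ is within $\varepsilon$ of $J$ in the primal case, and of $I-J$ in the dual case. By (4), $f_X(\omega^\circ)\ge1-\varepsilon\ge7/8$.

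Let $G$ satisfy (5), and put $L=\max f_G$. Then $f_G\ge0$ and $\operatorname{tr}G/n\le L\le\|G\|\le9/8$. Proposition 3.4 applies with $\mu=0$ and $a=T/36$. Since $640/36^2<1/2$, every second difference of $f_G$ with step at most $2\pi/T$ has modulus at most $L/2$.

*Primal case.* Let $\omega_*$ maximize $f_G$. Some $\omega_k$ with $1\le k<T$ equals $\omega_*+\eta$ modulo $2\pi$, with $|\eta|\le2\pi/T$. Then

$$
f_G(\omega_k)\ge2L-f_G(\omega_*-\eta)-L/2\ge L/2 .
$$

But $f_G(\omega_k)\le f_X(\omega_k)\le\varepsilon$. Hence $f_G(0)\le L\le2\varepsilon$.

*Dual case.* Since $f_G$ is even, its second difference at $0$ with step $\omega_1$ equals $2(f_G(\omega_1)-f_G(0))$. Also $f_G(0)\le f_X(0)\le\varepsilon$. Hence $f_G(\omega_1)\le\varepsilon+L/4\le13/32$. ∎

## E Proof of Theorem 3.6

Put $\kappa=\kappa(MH)$ and $j=\lfloor T/(108\log d)\rfloor$. Then $j\ge1$, and so $j\ge\chi/(216\log d)$. Take $p$ from Lemma A.1 for the smallest interval containing the spectrum of $MH$, and define

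$$
G=R^\top p(MH)\,M\,R .
$$

Since $p(MH)M=M^{1/2}p(M^{1/2}HM^{1/2})M^{1/2}$, we have

$$
(1+\kappa/j^2)^{-1}X\preceq G\preceq X .
$$

The diagonals of $M$ and $H$ are positive, so the nonzero pattern of $G$ lies within that of $|R|^\top(|M||H|)^{j-1}|M||R|$. Thus $G$ is $d^{2j+1}$-sparse, and $d^{2j+1}\le d^{3j}\le2^{T/36}$. Summing $|G_{il}|\le(G_{ii}+G_{ll})/2$ over the nonzero entries proves (5).

Proposition 3.5 now gives

$$
\frac{7/8}{1+\kappa/j^2}\le\beta .
$$

In the primal case, $\kappa/j^2\ge\frac7{16\varepsilon}-1\ge\frac5{16\varepsilon}$. In the dual case, $\kappa/j^2\ge\frac{28}{13}-1>1$. ∎

## F Proof of Theorem 3.7

We first show that insensitivity to rounding bounds a weighted sum of the entries of $H$.

**Lemma F.1.** *Suppose $\varepsilon=\operatorname{err}_u(H,R)<\infty$. Let $Q$ be a real matrix with $n$ rows and $\|Q\|_F=1$. Let $w_i$ be the norm of row $i$ of $H^{-1}RQ$. Then $w^\top|H|w\le\pi\varepsilon/u$.*

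*Proof.* Fix $r\in\mathbb R^n$ and put $x=H^{-1}Rr$. Choose a diagonal sign matrix $S$ with $Sx=|x|$, and let $\Delta=-uS|H|S$. Every matrix between $H$ and $H+\Delta$ is an admissible perturbation and is therefore nonsingular. Hence $H+\Delta\succ0$, and

$$
r^\top R^\top(H+\Delta)^{-1}Rr\ \ge\ 2x^\top Rr-x^\top(H+\Delta)x\ =\ r^\top Xr+u\,|x|^\top|H||x| .
$$

Both outputs are within $\varepsilon$ of $J$, so $u\,|x|^\top|H||x|\le2\varepsilon\|r\|^2$.

Now take $r=Q\gamma$ with $\gamma$ standard Gaussian. Then $\mathbb E\|r\|^2=1$, and $x$ is centered Gaussian with standard deviations $w_i$. If $x_i$ and $x_l$ have correlation $\varrho$, then

$$
\mathbb E|x_ix_l|=\tfrac2\pi w_iw_l\big(\sqrt{1-\varrho^2}+\varrho\arcsin\varrho\big)\ge\tfrac2\pi w_iw_l .
$$

Taking expectations proves the lemma. ∎

To prove the theorem, we may assume $\varepsilon=\operatorname{err}_u(H,R)\le1/8$. Let $d=2^{\chi/108}$ and

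$$
Q=N^{-1/2}\big[\operatorname{Re}Q_{\omega^\circ},\ \operatorname{Im}Q_{\omega^\circ}\big],\qquad Z=H^{-1}RQ .
$$

Then $\|Q\|_F=1$, and $f_Y(\omega^\circ)=\operatorname{tr}(Q^\top YQ)$ for real symmetric $Y$. In particular,

$$
\varphi:=f_X(\omega^\circ)=\operatorname{tr}(Z^\top RQ)=\operatorname{tr}(Z^\top HZ)\ge7/8 .
$$

**Step 1: rescaling.** Let $w$ be the vector of row norms of $Z$. Since $Z\ne0$, Lemma F.1 shows that $\varepsilon>0$. Increase $w$ slightly so that all its entries are positive and $w^\top|H|w\le4\varepsilon/u$. Define

$$
\Lambda=\operatorname{diag}\big((|H|w)_i/w_i\big),\qquad \hat H=\Lambda^{-1/2}H\Lambda^{-1/2},\qquad \hat R=\Lambda^{-1/2}R .
$$

The nonnegative symmetric matrix $|\hat H|$ fixes the positive vector $\Lambda^{1/2}w$. By the Perron–Frobenius theorem, $\||\hat H|\|=1$, and so $0\prec\hat H\preceq I$. Moreover,

$$
\operatorname{tr}(Z^\top\Lambda Z)\le w^\top|H|w\le4\varepsilon/u. \tag{6}
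$$

**Step 2: a polynomial minorant.** Let $j=\lfloor T/216\rfloor\ge\chi/432$ and $\sigma=4/j^2$. Lemma A.1 on $[\sigma,1+\sigma]$ gives a polynomial $g$ of degree less than $j$ with

$$
\frac{4/5}{x+\sigma}\le g(x)\le\frac1{x+\sigma}\qquad(0\le x\le1).
$$

Set $G=\hat R^\top g(\hat H)\hat R$. Then

$$
\tfrac45R^\top(H+\sigma\Lambda)^{-1}R\preceq G\preceq X. \tag{7}
$$

**Step 3: verifying (5).** On $[0,1]$ we have $4/25\le g\le j^2/4$. The coefficients of $g$ in the basis $\mathsf C_i(2x-1)$ therefore have modulus at most $j^2/2$.

The norm $Y\mapsto\||Y|\|$ is submultiplicative, and $\||2\hat H-I|\|\le3$. The Chebyshev recurrence gives $\||\mathsf C_i(2\hat H-I)|\|\le7^i$. Summing over $i<j$ yields $\||g(\hat H)|\|\le j^27^j/12$.

Each row of $\hat R$ has at most $d$ nonzeros, so $\||\hat R|\mathbf 1\|^2\le d\|\hat R\|_F^2$. Also $\operatorname{tr}G\ge\frac4{25}\|\hat R\|_F^2$. Consequently,

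$$
\|G\|_{\rm sum}\le\frac{j^27^j}{12}\,d\,\|\hat R\|_F^2\le\frac{25}{48}j^27^jd\operatorname{tr}G\le16^jd\operatorname{tr}G\le2^{T/36}\operatorname{tr}G .
$$

**Step 4: comparing symbols.** By the Cauchy–Schwarz inequality,

$$
\varphi^2\le\operatorname{tr}\big(Z^\top(H+\sigma\Lambda)Z\big)\cdot\operatorname{tr}\big(Q^\top R^\top(H+\sigma\Lambda)^{-1}RQ\big).
$$

By (6), the first factor is at most $\varphi+y$, where $y=16\varepsilon/(uj^2)$. Combining this with (7) and Proposition 3.5 gives

$$
\beta\ge f_G(\omega^\circ)\ge\frac45\cdot\frac{\varphi^2}{\varphi+y}\ge\frac{7/10}{1+8y/7}.
$$

In the primal case, $\beta=2\varepsilon$ and $\varepsilon\le1/8$ force $y\ge1/(6\varepsilon)$. Hence $\varepsilon^2\ge uj^2/96$.

In the dual case, $\beta=13/32$ forces $y\ge1/2$. Hence $\varepsilon\ge uj^2/32$. Since $j\ge\chi/432$, both bounds follow. ∎

## G Proof of Theorem 3.8

Let $\Gamma=8\sqrt d\,T^2$, and let $N$ be the least power of two with $N\ge24\Gamma^2\ln\Gamma$. Then $n=NT=O(d\chi^5\log(d\chi))$ and $NT\le\Gamma^4$. Proposition 3.2 supplies a $\mu$-spread instance with $\mu\le1/\Gamma$. Proposition 3.4 is therefore available for $3\le a\le3+\frac12\log d$.

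Suppose $\|H^{-1}-J\|\le\varepsilon\le1/8$. Each column $v$ of $Q_{\omega_1}$ satisfies $v^*H^{-1}v\le\varepsilon$, and so $v^*Hv\ge1/\varepsilon$. Thus $f_H(\omega_1)\ge1/\varepsilon$.

Put $E=Q_0-H^{-1}Q_0$, so that $\|E\|\le\varepsilon$. Expanding $Q_0=H^{-1}Q_0+E$ gives

$$
Q_0^\top HQ_0=I+E^\top Q_0+E^\top HE .
$$

Hence $f_H(0)\le1+\varepsilon+\operatorname{tr}(E^\top HE)/N$. Since $1/\varepsilon-1-\varepsilon\ge1/(2\varepsilon)$,

$$
\frac1{2\varepsilon}\le f_H(\omega_1)-f_H(0)+\frac1N\operatorname{tr}(E^\top HE). \tag{8}
$$

*Part 1.* Take $L=\|H\|$ and $a=3+\frac12\log d$. We have $\|H\|_{\rm sum}\le\sqrt{dn}\,\|H\|_F\le\sqrt d\,nL$. Proposition 3.4 at $\omega=0$, together with (8) and $\varepsilon^2\le2/T^2$, gives

$$
\frac1{2\varepsilon}\le\frac{320a^2L}{T^2}+\varepsilon^2L\le\frac{321a^2L}{T^2}.
$$

Also $\lambda_{\min}(H)\le1/(1-\varepsilon)\le2$. Therefore $\kappa(H)\ge T^2/(1284a^2\varepsilon)$, and $a\le\frac72\log d$.

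*Part 2.* Let $\varepsilon=\operatorname{err}_u(H,I)$. If $\varepsilon>T^{-3/2}$, then $\varepsilon\ge\chi^{-3/2}/2\ge\chi\sqrt u/2$, and we are done.

Otherwise $\varepsilon\le T^{-3/2}\le T^{-1/2}/2$. The rows of $Q_0$ have norm $T^{-1/2}$, and those of $E$ have norm at most $\varepsilon$. So every row of $H^{-1}Q_0/\sqrt N$ has norm at least $1/(2\sqrt n)$. Lemma F.1 then gives

$$
L:=\|H\|_{\rm sum}/n\le4\pi\varepsilon/u .
$$

Proposition 3.4 with $a=3$ yields $f_H(\omega_1)-f_H(0)\le2880L/T^2$. Moreover,

$$
\frac1N\operatorname{tr}(E^\top HE)\le\frac{\varepsilon^2\operatorname{tr}H}N\le\varepsilon^2TL\le\frac L{T^2}.
$$

Substituting into (8) gives $1/(2\varepsilon)\le2881\cdot4\pi\varepsilon/(uT^2)$. Hence $\varepsilon\ge\chi\sqrt u/270$. ∎
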